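# A Short Proof and a Correction of the Oracle Bounds for Multi-Platform Multivariate Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Qin, Zhang, Gao and Wu stated oracle bounds on the prediction error, estimation error and model size of a sparse group Lasso estimator that integrates $k$ platforms. We derive bounds on all three quantities from a single stationarity identity. For $k\le18$, this proves their entire theorem with smaller bounds. For every $k$, it proves their prediction bound, and also their model size bound under the equal-sparsity premise used in their proof. The theorem cannot be proved as printed for every $k$, because its estimation bound is false. A one-predictor counterexample shows that its factor $\sqrt k$ must be replaced by $k$, and we prove the corrected bound. A second counterexample shows that the equal-sparsity premise cannot be dropped for large $k$.

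**Keywords:** multi-platform regression; sparse group Lasso; oracle inequality; restricted eigenvalue; counterexample

## 1. Introduction

When several platforms measure related outcomes, a joint penalty lets them share information about which predictors matter. Qin et al. [1] proposed such a method for correlated multivariate responses, called MM-HLR. Their main result, Theorem 1 of [1], bounds its prediction error, its $\ell_1$ estimation error and the number of coefficients it selects on each platform.

Bounds of this type have a standard proof. Bickel et al. [2] introduced the restricted eigenvalue condition for the Lasso. Lounici et al. [3] treated the group Lasso, and Li et al. [4] treated the multivariate sparse group Lasso. Following this line, Ref. [1] uses optimality twice. It compares objective values at the estimator and at an arbitrary competitor to control the errors. It then invokes the Karush–Kuhn–Tucker (KKT) conditions to count selected coefficients. Its estimation bound also passes through an auxiliary mixed norm. We know of no other proof of this theorem and of no published correction.

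In this article, we use optimality once. The KKT identity shows that the prediction error is at most $\lambda/2$ times the slack in the cone condition of [1], and the bounds follow by completing a square. The objective comparison, the arbitrary competitor and the auxiliary norm all disappear.

The individual tools are known. Pairing the KKT conditions with the error appears in Koltchinskii et al. [5] and Sun and Zhang [6]. Counting selected coefficients through the gradient comes from [2,3], and our Gaussian union bound is the one in [1]. All of these steps are proved below. Our contribution is the shorter derivation, together with the identification and repair of the parts of the published statement that fail for large $k$.

Section 2 defines the model and the estimator. Section 3 states the bounds and compares them with those of [1]. Section 4 presents the counterexamples, and Section 5 concludes. Proofs are in Appendix A.

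## 2. Methodology

For a matrix or a tuple of matrices, $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the entrywise $\ell_1$, $\ell_2$ and maximum norms, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. For a tuple $B=(B_1,\dots,B_k)$ of $p\times m$ matrices, $B^{(r)}$ is the $k\times m$ block formed by their $r$th rows. The number of nonzero entries of $B_i$ is $M_1(B_i)$.

### 2.1. Model Setup

Platform $i$ provides

$$
Y_i=X_iB_i^*+E_i,\qquad i=1,\dots,k, \tag{1}
$$

where $X_i\in\mathbb R^{n\times p}$ is fixed and the rows of $E_i$ are independent $N_m(0,\Sigma_i^*)$ vectors. Dependence between platforms is unrestricted. We take $pmk\ge2$, since otherwise the probability bound below is vacuous.

As in [1], the true matrices $B_i^*=(\theta^*_{irs})$ share one set $J_1^*$ of nonzero positions $(r,s)$, and hence one set $J_2^*$ of nonzero rows. Put $u=|J_1^*|$ and $v=|J_2^*|$.

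### 2.2. Parameter Estimation

Fix positive definite working covariances $\Sigma_i$ and weights $\rho_r>0$. Let $\hat B=(\hat\theta_{irs})$ be any minimizer of

$$
\frac1{2n}\sum_{i=1}^k\big\|(Y_i-X_iB_i)\Sigma_i^{-1/2}\big\|_F^2+\lambda\|B\|_1+\lambda\sum_{r=1}^p\rho_r\|B^{(r)}\|_F. \tag{2}
$$

This is criterion (7) of [1] divided by $n$, with the penalty levels used in its theory. Define

$$
G_i=\tfrac1nX_i^\top X_i(B_i^*-\hat B_i)\Sigma_i^{-1},\qquad W_i=\tfrac1nX_i^\top E_i\Sigma_i^{-1}.
$$

The KKT conditions for the convex problem (2) read

$$
G+W=\lambda(Z+U), \tag{3}
$$

where $Z$ and $U$ are subgradients of the two penalties:

- $|Z_{irs}|\le1$, and $Z_{irs}=\operatorname{sign}(\hat\theta_{irs})$ if $\hat\theta_{irs}\ne0$;
- $\|U^{(r)}\|_F\le\rho_r$, and $U^{(r)}=\rho_r\hat B^{(r)}/\|\hat B^{(r)}\|_F$ if $\hat B^{(r)}\ne0$.

## 3. Theoretical Property

Consider a tuple $\Delta=(\Delta_1,\dots,\Delta_k)$, a set $J_1$ of positions and a set $J_2$ of rows. An index set used as a subscript retains the indicated entries or rows and sets the others to zero. Write

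$$
a_i=n^{-1/2}\|X_i\Delta_i\Sigma_i^{-1/2}\|_F,
$$

$$
L=\sum_i\|\Delta_{i,J_1^c}\|_1+2\sum_{r\notin J_2}\rho_r\|\Delta^{(r)}\|_F,\qquad
R=3\sum_i\|\Delta_{i,J_1}\|_1+2\sum_{r\in J_2}\rho_r\|\Delta^{(r)}\|_F.
$$

In this notation, the three assumptions of [1] are as follows.

**Assumption 1.** *Every column of every $X_i$ is centered and has squared length $n$. The largest eigenvalue among the matrices $X_i^\top X_i/n$ is denoted by $\psi_{\max}$.*

**Assumption 2.** *For constants $\lambda^*\in(0,1)$ and $\lambda^*<C_1<C_2$, each $\Sigma_i^*$ has its eigenvalues in $(C_1,C_2)$ and satisfies $-\lambda^*I\preceq\Sigma_i-\Sigma_i^*\preceq\lambda^*I$.*

**Assumption 3.** *There are $\kappa_1,\kappa_2>0$, taken as large as possible, such that*

$$
\kappa_1\sum_i\|\Delta_{i,J_1}\|_F\le\sum_i a_i,\qquad \kappa_2\|\Delta_{J_2}\|_F\le\sum_i a_i \tag{4}
$$

*whenever $|J_1|\le u$, $|J_2|\le v$ and the cone condition $L\le R$ holds.*

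Fix $A>\sqrt2$ and set

$$
c=C_1-\lambda^*,\qquad \sigma^2=\frac{C_1}{c^2},\qquad \lambda=2\sigma A\sqrt{\frac{\log(pmk)}n},
$$

$$
\rho=\min\{1,\rho_1,\dots,\rho_p\},\qquad
D=\frac{\sqrt u}{\kappa_1}+\frac{\big(\sum_{r\in J_2^*}\rho_r^2\big)^{1/2}}{\kappa_2}.
$$

Ref. [1] formally permits $C_1=\lambda^*$, but then $\lambda$ is undefined.

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-(pmk)^{1-A^2/2}$, every minimizer of (2) has an error $\Delta=B^*-\hat B$ and model sizes that satisfy*

$$
\sum_i a_i^2\le\frac94\,k\lambda^2D^2, \tag{5}
$$

$$
\|\Delta\|_1\le2k\lambda D^2, \tag{6}
$$

$$
\frac1k\sum_iM_1(\hat B_i)\le\frac{9\psi_{\max}}cD^2,\qquad
\max_iM_1(\hat B_i)\le\frac{9(1+\sqrt k)^2\psi_{\max}}{4c}D^2. \tag{7}
$$

With the same probability, inequalities (25)–(27) of [1] claim that

$$
\sum_i a_i^2\le16k\lambda^2D^2, \tag{P1}
$$

$$
\|\Delta\|_1\le\frac{24\sqrt k}{1+\rho}\,\lambda D^2, \tag{P2}
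$$

$$
M_1(\hat B_i)\le\frac{64\psi_{\max}}cD^2,\qquad i=1,\dots,k. \tag{P3}
$$

The proof of (P3) in [1], at its display (A21), extends the common sparsity of the true matrices to their estimates. We call the condition $M_1(\hat B_1)=\dots=M_1(\hat B_k)$ the *equal-sparsity premise*. Criterion (2) does not enforce it.

**Corollary 1.** *The following statements hold on the event of Theorem 1.*

1. *(P1) holds for every $k$.*
2. *(P2) holds for $k\le144/(1+\rho)^2$, and in particular for $k\le36$. It holds for every $k$ once $\sqrt k$ is replaced by $k$.*
3. *(P3) holds for every $k$ under the equal-sparsity premise, and for $k\le18$ without it.*
4. *If $\kappa_1,\kappa_2$ are instead defined with $(\sum_i a_i^2)^{1/2}$ on the right sides of (4), then (P1)–(P3) hold for every $k$, without the premise.*

Parts 1–3 give the entire published theorem for $k\le18$. This covers the simulations and the data analysis of [1], where $k=2$. Part 4 is an alternative repair that keeps the printed inequalities, at the price of possibly smaller $\kappa_1$ and $\kappa_2$.

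## 4. Counterexamples

Parts 2 and 3 of Corollary 1 cannot be made unconditional. Both examples below satisfy Assumptions 1–3, have a common true support and use equal weights $\rho_r$.

**Proposition 1.** *For every $k\ge2$, there is an instance with $p=m=1$, $\rho=1$ and $D=2$ in which, with probability at least $1-1/k$,*

$$
\hat B_i\ne0\quad\text{and}\quad a_i=|\hat B_i-B_i^*|\ge\lambda/2\qquad\text{for all }i.
$$

In this instance, the left side of (P2) is at least $k\lambda/2$ and the right side is $48\sqrt k\,\lambda$. Hence (P2) fails for $k>96^2$, even though the equal-sparsity premise holds. The example also shows that the order $k$ in (5) and (6) is optimal.

The missing factor can be traced to display (A18) of [1]. There $\sum_i a_i$ is bounded by $4\sqrt k\,\lambda D$, whereas (P1) and the Cauchy–Schwarz inequality give only $4k\lambda D$.

**Proposition 2.** *There is an absolute constant $K$ with the following property. For every integer $N\ge1$ and all sufficiently large $k$, there is an instance in which the right side of (P3) is at most $K$, while $M_1(\hat B_1)\ge N$ with probability at least $1-1/k$.*

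In this construction, many platforms select the same nine irrelevant predictors. Platform 1 can then use those predictors at almost no group penalty, and the resulting bias brings $N$ more predictors into its model.

## 5. Conclusions and Discussion

One stationarity identity controls prediction, estimation and model size for the MM-HLR estimator. It recovers the published theorem for up to 18 platforms and gives valid bounds for any number of platforms. In general, the estimation bound needs the factor $k$, and the model size bound (P3) applies to the average over platforms. We do not claim that the thresholds 18 and 36, or the growth in $k$ of the second bound in (7), are optimal. As in [1], the theory concerns exact minimizers with fixed working covariances.

## Appendix A. Theoretical Proofs

We begin with the noise bound, which is the only probabilistic step.

**Lemma A1.** *Under Assumptions 1 and 2, $\Sigma_i\succeq cI$ for all $i$, and for every $\tau>0$,*

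$$
\Pr\Big\{\|W\|_\infty>\tau\sigma\sqrt{\log(pmk)/n}\Big\}\le(pmk)^{1-\tau^2/2}.
$$

**Proof of Lemma A1.** We have $\Sigma_i\succeq\Sigma_i^*-\lambda^*I\succeq(c/C_1)\Sigma_i^*\succeq cI$. Therefore $\Sigma_i^{-1}\Sigma_i^*\Sigma_i^{-1}\preceq(C_1/c)\Sigma_i^{-1}\preceq\sigma^2I$, and each entry of $W$ is centered normal with variance at most $\sigma^2/n$. Apply $\Pr\{|N(0,1)|>x\}\le e^{-x^2/2}$ to each of the $pmk$ entries. □

**Proof of Theorem 1.** By Lemma A1 with $\tau=A$, it suffices to work on the event $\|W\|_\infty\le\lambda/2$. Take $\Delta=B^*-\hat B$, $J_1=J_1^*$ and $J_2=J_2^*$. Pairing (3) with $\Delta$ gives

$$
\sum_i a_i^2=\langle\lambda Z-W,\Delta\rangle+\lambda\langle U,\Delta\rangle\le\frac\lambda2(R-L).
$$

To check the inequality, note that $\Delta=-\hat B$ off the true support. An entry thus contributes at most $\frac32\lambda|\Delta_{irs}|$ to the first term on $J_1$, and at most $-\frac12\lambda|\Delta_{irs}|$ off $J_1$. A block contributes at most $\lambda\rho_r\|\Delta^{(r)}\|_F$ to the second term on $J_2$, and exactly $-\lambda\rho_r\|\Delta^{(r)}\|_F$ off $J_2$.

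In particular, $L\le R$. The Cauchy–Schwarz inequality and (4) now bound $R$, so that

$$
\frac2\lambda\sum_i a_i^2+L\le R\le3D\sum_i a_i. \tag{A1}
$$

*Prediction.* Put $b=3\lambda D/4$. Dropping $L$ from (A1) and completing the square gives $\sum_i(a_i-b)^2\le kb^2$. Hence $a=(a_1,\dots,a_k)$ satisfies

$$
\|a\|_2\le2b\sqrt k,\qquad \max_i a_i\le b(1+\sqrt k). \tag{A2}
$$

The first inequality is (5).

*Estimation.* By (A1),

$$
\|\Delta\|_1\le L+\frac R3\le\sum_i\Big(4Da_i-\frac2\lambda a_i^2\Big)\le2k\lambda D^2,
$$

because each summand is largest at $a_i=\lambda D$. This is (6).

*Model size.* If $\hat\theta_{irs}\ne0$, then $Z_{irs}=\pm1$ and $U_{irs}$ has the same sign, so (3) gives $|G_{irs}|\ge\lambda/2$. Since $G_i=(n^{-1/2}X_i^\top)(n^{-1/2}X_i\Delta_i\Sigma_i^{-1/2})\Sigma_i^{-1/2}$ and $\Sigma_i\succeq cI$,

$$
\frac{\lambda^2}4M_1(\hat B_i)\le\|G_i\|_F^2\le\frac{\psi_{\max}}c\,a_i^2. \tag{A3}
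$$

Inserting (A2) proves (7). □

**Proof of Corollary 1.** Parts 1–3 follow by comparing constants, using $\rho\le1$ and $\frac94(1+\sqrt{18})^2<64$. In part 4, (A1) becomes $2\|a\|_2^2/\lambda+L\le R\le3D\|a\|_2$. This has the form of (A1) with $k=1$ and the single number $\|a\|_2$. The same steps give $\|a\|_2^2\le\frac94\lambda^2D^2$, $\|\Delta\|_1\le2\lambda D^2$ and $\sum_iM_1(\hat B_i)\le9\psi_{\max}D^2/c$, which imply (P1)–(P3). □

The remaining proofs concern only the counterexamples. In both, we take $m=1$, $\Sigma_i=\Sigma_i^*=1$, $C_1=1/2$, $C_2=2$ and $\lambda^*=1/4$, and we omit the response index.

**Proof of Proposition 1.** Take $n=2$, $p=1$, $X_i=(1,-1)^\top$, $\rho_1=1$, $A=2$ and $B_i^*=3\lambda$. Then $a_i=|\Delta_i|$, so $\kappa_1=\kappa_2=1$ and $D=2$. By Lemma A1, $\|W\|_\infty\le\lambda/2$ with probability at least $1-1/k$. On this event, (3) gives $|B_i^*-\hat B_i|=|G_i|\le5\lambda/2$, so $\hat B_i>0$. Thus $Z_i=1$ and $U_i>0$, and (3) gives $B_i^*-\hat B_i\ge\lambda/2$. □

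**Proof of Proposition 2.** The two designs below are of the kinds studied for the ordinary Lasso by van de Geer [7] (Sections 11 and 14). We couple them through the group penalty.

*Step 1: the instance.* Let $p=N+11$, $n=p+1$, $A=100$ and $\rho_r=3$ for all $r$. Put $T=\{3,\dots,11\}$ and $V=\{12,\dots,p\}$. Define positive numbers $\gamma,\eta,\alpha$ by

$$
\gamma=\frac1{8N},\qquad \eta^2=\frac\gamma{20},\qquad 9\alpha^2+N\gamma^2+\eta^2=1.
$$

Then $\gamma<0.3<\alpha<1/3$. Set $h_2=0$, $h_r=\alpha$ on $T$ and $h_r=\gamma$ on $V$.

Choose centered orthogonal vectors $e_1,\dots,e_p\in\mathbb R^n$ of squared length $n$. Column $r$ of $X_i$ is $x_{ir}=e_r$, except that

$$
x_{11}=\eta e_1+\sum_{r\ge2}h_re_r,\qquad
x_{ir}=\tfrac23(e_1+e_2)+\tfrac13e_r\quad(i\ge2,\ r\in T).
$$

Assumption 1 holds, and every $X_i$ has full column rank. The true support is $\{1,2\}$, so $u=v=2$. The two nonzero coefficients equal $k^2\lambda$ on platform 1 and $k\lambda$ on every other platform.

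*Step 2: the right side of (P3) is bounded.* In this step, all $O(\cdot)$ constants are independent of $N$ and $k$. Let $\Delta$ be any tuple, and put $S=\sum_i a_i$.

For $i\ge2$, the matrix $X_i^\top X_i/n$ consists of a fixed positive definite $11\times11$ block and an identity block. Its eigenvalues are therefore bounded, and $\|\Delta_i\|_F=O(a_i)$. The eigenvalues of $X_1^\top X_1/n$ are at most 2, since $X_1/\sqrt n$ consists of orthonormal columns and one further unit column. Thus $\psi_{\max}=O(1)$.

Write $t=\Delta_{11}$ and $z_r=\Delta_{1r}+h_rt$ for $r\ge2$. Then

$$
X_1\Delta_1=\eta te_1+\sum_{r\ge2}z_re_r,\qquad\text{so}\qquad \|z\|_2\le a_1. \tag{A4}
$$

Suppose that $L\le R$ for some $J_1,J_2$ of size at most 2. This condition is equivalent to

$$
\|\Delta\|_1+6\sum_r\|\Delta^{(r)}\|_F\le4\sum_i\|\Delta_{i,J_1}\|_1+12\sum_{r\in J_2}\|\Delta^{(r)}\|_F.
$$

The left side is at least $7\sum_{r\le11}|\Delta_{1r}|\ge7(1+9\alpha)|t|-O(S)$. The right side is at most $16(1+\alpha)|t|+O(S)$, because the two largest of $1,h_2,\dots,h_p$ are $1$ and $\alpha$. Since $7(1+9\alpha)-16(1+\alpha)=47\alpha-9>5$, we obtain $|t|=O(S)$.

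With (A4) and $\sum_r h_r^2<1$, this gives $\sum_i\|\Delta_i\|_F=O(S)$. Hence Assumption 3 holds with $\kappa_1$ and $\kappa_2$ bounded below by a positive absolute constant, and $64\psi_{\max}D^2/c=O(1)$.

*Step 3: platform 1 selects all of $V$.* By Lemma A1 with $\tau=2$, the event $\|W\|_\infty\le\lambda/100$ has probability at least $1-1/k$. Work on this event, divide $B^*,\hat B,G,W$ by $\lambda$, and let $\Delta=B^*-\hat B$. Then (3) gives

$$
|G_{ir}-Z_{ir}-U_{ir}|\le0.01,\qquad |G_{ir}|\le4.01. \tag{A5}
$$

The two Gram matrices are invertible, so all entries of $\Delta$ are bounded by a constant depending only on $N$. Fix $N$ and let $k\to\infty$. All limits below are uniform on the event.

For large $k$, every $\hat\theta_{i1}$ and $\hat\theta_{i2}$ is positive, so $G_{i1},G_{i2}\ge0.99$. Both $\hat\theta_{11}$ and $\|\hat B^{(1)}\|_F$ equal $k^2(1+o(1))$. Hence $U_{11}\to3$ and $G_{11}\ge3.99-o(1)$.

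For $i\ge2$ and $r\in T$, the design gives $G_{ir}=\frac23(G_{i1}+G_{i2})-\hat\theta_{ir}/9$. By (A5),

$$
\hat\theta_{ir}/9+U_{ir}\ge\tfrac43(0.99)-1.01=0.31.
$$

Taking Euclidean norms over $i\ge2$ yields $\|\hat B^{(r)}\|_F/9+3\ge0.31\sqrt{k-1}$. Since $\hat\theta_{1r}=-\Delta_{1r}$ stays bounded, $U_{1r}\to0$. Thus $G_{1r}\le1.01+o(1)$ for $r\in T$.

Finally, (A4) gives $G_{1r}=z_r$ for $r\ge2$, and

$$
\eta^2t=G_{11}-\sum_{r\ge2}h_rG_{1r}\ge3.99-3(1.01)-\frac{4.01}8-o(1)>0.4
$$

for large $k$. For every $r\in V$, it follows that

$$
\hat\theta_{1r}=\gamma t-z_r=20\eta^2t-G_{1r}>8-4.01>0.
$$

Therefore $M_1(\hat B_1)\ge|V|=N$. □
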